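# Support Vector Machines are Programmable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the choice of kernel can make a support vector machine (SVM) execute another learning algorithm. For density level detection with an atomless reference distribution and a level $\rho\le1$, the risk of the SVM, optimized over kernels for each sample size, equals the minimax risk of every uniformly bounded class of densities. For classification we construct one data-independent random kernel for each dimension and sample size. With it the ordinary SVM matches, using polynomially more data, every polynomial-time learner of linear threshold functions, provided that neither label is rare and inputs rarely repeat. The kernels are artificial, and we assume that the SVM is solved exactly. Finally, we show that replacing the reference distribution by a sample can require exponentially many points.

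## 1 Introduction

Suppose that data $T=(x_1,\dots,x_n)$ are drawn independently from a distribution $Q$ on $X$, which has a density $h$ with respect to a known distribution $\mu$. Density level detection (DLD) asks for the set $\{h>\rho\}$, whose complement is regarded as anomalous. Steinwart, Hush and Scovel [1] showed that this amounts to classifying $Q$ against $\mu$. They proposed to output $\{F>0\}$, where $F=f+b$ minimizes

$$\lambda\|f\|_H^2+\frac1{(1+\rho)n}\sum_{i=1}^n l(1,F(x_i))+\frac{\rho}{1+\rho}\,\mathbb E_{x\sim\mu}\,l(-1,F(x)).\tag{1}$$

Here $l(y,t)=(1-yt)_+$, $b\in\mathbb R$, and $H$ is the Hilbert space of a kernel $k$. We call this the *exact* SVM. The *sampled* SVM replaces $\mu$ by the empirical measure of $m$ independent draws from $\mu$.

The aim of [1] was to obtain good learning rates from an efficient convex method. The analysis of SVMs has since proceeded for particular kernels and assumptions [2, 3, 4], while the benchmark rates for level sets come from excess mass and plug-in estimators [5, 6, 7]. In noisy classification, convex losses over linear predictors are known to fail [8, 9, 10], even where other efficient algorithms succeed [10, 11]. We ask how much is lost by insisting on an SVM when the kernel is free but must be chosen before the data are seen.

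- For atomless $\mu$, bounded densities and $\rho\le1$, nothing is lost. The exact SVM approximates every permutation-invariant detector and approaches every minimax risk, including its constant (Theorem 2.3). For detectors computed by a circuit on a fine partition, polynomially many artificial points suffice (Theorem 2.2). The range $\rho\le1$ is the one that [1] considers useful for anomaly detection.
- In classification, if neither label is rare and inputs rarely repeat, one family of random kernels makes the ordinary SVM compete with all polynomial-time learners of linear threshold functions, at a polynomial cost in sample size (Theorem 3.3).
- The exact and the sampled SVM can differ exponentially in the number of points they need (Theorem 4.1).

The closest result we know is the theorem of Abbe and Sandon [12] that stochastic gradient descent on a designed neural network can emulate efficient learners. There the computation unfolds along a training trajectory. Here it has to sit in the minimizer of one convex problem, every loss term of which belongs to a random point. Simulating circuits by convex programs goes back to the P-completeness of linear programming [13]. We also use spiked kernels, as studied for benign overfitting [14], and Levin's universal search [15]. The counting argument in Section 4 follows [16, 17].

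Our results concern the power of the method and are not a practical proposal. The kernels depend on $n$ and contain exponentially small scales. For rational parameters their values have polynomially many bits in the sizes involved, so the SVM can still be solved exactly in polynomial time [18].

A *detector* is a jointly measurable rule $T\mapsto A(T)\subset X$. As in [1], we measure its performance by

$$\mathcal S_h(A)=\mu(A\triangle\{h>\rho\})\qquad\text{or}\qquad \mathcal E_h(A)=\frac1{1+\rho}\int_{A\triangle\{h>\rho\}}|h-\rho|\,d\mu .$$

The latter is the excess risk of the associated classification problem. We put $\operatorname{sign}t=1$ for $t>0$ and $\operatorname{sign}t=-1$ otherwise. The letter $K$ denotes a sufficiently large absolute constant.

## 2 Density level detectors are SVMs

We specify kernels by writing $F=b+\sum_v v\,\varphi_v$, with finitely many real variables $v$ and functions $\varphi_v$. Each variable has a *stiffness* $\kappa_v>0$, and the kernel is

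$$k(x,x')=\sum_v\kappa_v^{-1}\varphi_v(x)\varphi_v(x').$$

For this kernel, the SVM with example weights $c_i$ minimizes

$$\tfrac12\sum_v\kappa_vv^2+\sum_ic_i\,l(y_i,F(x_i)).\tag{2}$$

A choice of the variables and of $b$ is optimal if and only if there are multipliers $\alpha_i\in[0,c_i]$ with

$$\alpha_i=c_i\ \text{ if }y_iF(x_i)<1,\qquad \alpha_i=0\ \text{ if }y_iF(x_i)>1,$$

$$\sum_i\alpha_iy_i=0,\qquad \kappa_vv=\sum_i\alpha_iy_i\varphi_v(x_i)\ \text{ for all }v.\tag{3}$$

We call the equations in (3) the $b$-equation and the $v$-equations. The optimal variables $v$ are unique by strict convexity, and multipliers for one minimizer are valid for every minimizer.

Our circuits consist of constants, NOT gates, and AND and OR gates with two inputs. If true and false are encoded by $\tau>0$ and $-\tau$, every gate is a median of three terms:

$$a\wedge a'=\operatorname{med}(a,a',-\tau),\quad a\vee a'=\operatorname{med}(a,a',\tau),\quad \neg a=\operatorname{med}(-a,-a,-a).\tag{4}$$

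A median minimizes a sum of three absolute values, and an absolute value is a sum of two hinge functions. Hence six groups of training points can evaluate one gate.

**Definition 2.1** Let $X_1,\dots,X_N$ be a partition of $X$ into cells of $\mu$-measure $1/N$. A *cell detector* is a circuit with $N$ inputs and $N$ outputs. Its $j$-th input states whether $T$ meets $X_j$, and $A(T)$ is the union of the cells whose output is true.

**Theorem 2.2** *Let $\mu$ be atomless, $0<\rho\le1$, $\lambda>0$, $B\ge1$ and $0<\varepsilon<1$. Let $A$ be a cell detector with $G$ gates and $N\ge400Bn^2/\varepsilon$ cells. Then there is a kernel of rank $O(N+G)$ such that, for every density $h\le B$, the exact SVM satisfies*

$$\mu(\{F>0\}\triangle A(T))\le\varepsilon$$

*with probability at least $1-\varepsilon$. The same holds for the sampled SVM if*

$$m\ge K\,Bn\,\frac{N+G}{\varepsilon}\log\frac{N+G}{\varepsilon}.$$

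**Proof:** Add $N$ OR gates so that every occupied cell is accepted. This changes $A(T)$ by measure at most $n/N$. From now on $G$ includes these gates, and $o(j)$ denotes the output gate of cell $j$. Put

$$\delta=\frac{\varepsilon}{4Bn},\qquad\delta'=\frac{\delta}{100(2N+6G)},\qquad\theta=\frac{\delta'}{10},$$

and note that $n/N\le\delta/100$.

*The kernel.* The variables are $u$, $w_1,\dots,w_N$ and $g_1,\dots,g_G$. We write gate $t$ as in (4), with $\tau=u$ and inputs $2w_j-u$. Each of its arguments $L_{t,1},L_{t,2},L_{t,3}$ is then $\pm u$, $\pm(2w_j-u)$, or $\pm g_{t'}$ with $t'<t$.

Remove the fraction $1.01\delta$ from each $X_j$, leaving $X_j'$. Call the removed set the *machine*, divide it into the regions below, and define $F$ as follows.

| Region | Measure | Value of $F$ |
|---|---|---|
| $X_j'$ | $(1-1.01\delta)/N$ | $b+w_j+\theta^{G+1}(g_{o(j)}-w_j)$ |
| anchor | $\delta$ | $b-u$ |
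| $(j,\mathrm{up})$ | $\delta'$ | $b-u+3(w_j-u)/\delta'$ |
| $(j,\mathrm{low})$ | $\delta'$ | $b-u-3w_j/\delta'$ |
| $(t,e,\pm)$, $e=1,2,3$ | $\delta'$ | $b-u\pm\theta^t(g_t-L_{t,e})$ |

The variable $u$ has stiffness $\rho$, and all others have stiffness $\kappa_0=\rho\theta^{G+1}$. We multiply the resulting kernel by $2(1+\rho)\lambda$. Then (1) is proportional to (2), where each $x_i$ is a positive example of weight $1/n$ and each region $c$ is a negative example of weight $p_c$. Here $p_c$ is $\rho$ times the true or empirical measure of $c$. We write $p_j$ for the weight of $X_j'$.

With probability at least $1-\varepsilon$, no $x_i$ lies in the machine and $p_c/(\rho\mu(c))\in[0.9,1.1]$ for all regions $c$. Indeed, the first event fails with probability at most $1.01\delta Bn\le\varepsilon/2$. The second is covered by Chernoff's bound, since every region has measure at least $\delta'$. Assume both events.

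*The solution.* Let $b=0$ and $u=1$. Let $w_j\in\{0,1\}$ indicate whether cell $j$ is occupied, and let $g_t\in\{-1,1\}$ be the value of gate $t$. Then $F=1$ on occupied sets $X_j'$, and $F=\theta^{G+1}g_{o(j)}$ on the others. This function has the required accuracy. We show that it is the only solution by constructing multipliers.

Define $\alpha$ and $\Lambda$ by

$$\alpha-\Lambda=\sum_jp_j,\qquad\alpha+\Lambda=\rho+Z,\tag{5}$$

where

$$Z=\kappa_0\Big(\sum_jw_j^2+\sum_tg_t^2\Big)+\sum_jp_jF(X_j')+\sum_{c\text{ in the machine}}p_c\,(1+F(c))_+ .$$

We have $|Z|\le1.1\rho n/N+\rho\theta(N+G+3)\le0.02\rho\delta$. The weight of the machine is $\rho-\sum_jp_j\in[0.9\rho\delta,\,1.12\rho\delta]$. Consequently,

$$0.4\rho\delta\le\Lambda\le0.6\rho\delta,\qquad0.7\rho\le\alpha<\rho\le1 .$$

Give each $x_i$ the multiplier $\alpha/n$ and each $X_j'$ the multiplier $p_j$. It remains to choose multipliers $\beta_c$ for the machine. They are free in $[0,p_c]$ where $F(c)=-1$, and prescribed elsewhere.

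We treat the gates in the order $t=G,\dots,1$. In the $g_t$-equation, the regions of gate $t$ contribute

$$-\theta^t\sum_e(\beta_{t,e,+}-\beta_{t,e,-}).$$

All other terms are already fixed. Later gates contribute at most $\rho\theta^{t+1}$ in modulus, the data and the sets $X_j'$ at most $2\rho\theta^{G+1}$, and the left side has modulus $\kappa_0$. Together these terms are at most $0.4\rho\delta'\theta^t$. At least two of the $L_{t,e}$ equal $g_t$, so the multipliers of two pairs are free. The displayed sum can therefore take any value of modulus at most $(2\cdot0.9-1.1)\rho\delta'=0.7\rho\delta'$, and the equation can be satisfied.

Next let $n_j$ be the number of data points in $X_j'$. The $w_j$-equation reads

$$\frac3{\delta'}(\beta_{j,\mathrm{up}}-\beta_{j,\mathrm{low}})=(1-\theta^{G+1})\Big(\frac{\alpha n_j}n-p_j\Big)+r_j,\qquad|r_j|\le3\rho\theta\le\frac{\rho}{10N}.$$

Since $0.6\rho/N\le p_j\le1.1\rho/N$, the right side lies in $(0,2\rho)$ for occupied cells and in $(-2\rho,0)$ for empty ones. In the first case $\beta_{j,\mathrm{low}}=0$ and $\beta_{j,\mathrm{up}}$ is free. In the second the roles are reversed. The required value is less than $2\rho\delta'/3$, and is thus admissible.

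The machine multipliers chosen so far sum to at most $0.011\rho\delta$. The multiplier of the anchor is free in an interval containing $[0,0.9\rho\delta]$, so we can choose it to make $\sum_c\beta_c=\Lambda$. The $b$-equation is now the first equation in (5).

Only the $u$-equation is left. Multiplying each $v$-equation by $v$ and summing gives exactly the second equation in (5). Since all other $v$-equations hold and $u=1$, the $u$-equation holds too.

Our candidate is therefore optimal. As $0<\alpha/n<1/n$, every minimizer has $F(x_i)=1$, so $b$ is unique as well. ∎

Thus a cell detector of polynomial size is reproduced, up to any inverse polynomial error, by a sampled SVM of polynomial size that uses no additional real data. If we disregard size, we obtain the following.

**Theorem 2.3** *Let $\mu$ be atomless, $0<\rho\le1$, $\lambda>0$, $B\ge1$ and $n\ge1$. Write $F_k$ for the exact SVM with kernel $k$.*

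*i) For every permutation-invariant detector $A$ and every $\varepsilon>0$ there is a bounded measurable kernel $k$ such that $\mathbb E\,\mu(\{F_k>0\}\triangle A(T))\le\varepsilon$ for all densities $h\le B$.*

*ii) For every class $\mathcal H$ of densities bounded by $B$,*

$$\inf_k\sup_{h\in\mathcal H}\mathbb E\,\mathcal S_h(\{F_k>0\})=\inf_A\sup_{h\in\mathcal H}\mathbb E\,\mathcal S_h(A(T)),$$

*where $k$ ranges over bounded measurable kernels and $A$ over all, possibly randomized, detectors. The same holds for $\mathcal E_h$.*

**Proof:** Let $p:X^{n+1}\to[0,1]$ be measurable and $\delta>0$. For all large $N$ there is a partition of $X$ into $N$ cells of equal measure such that the average $p_N$ of $p$ over products of cells satisfies $\|p-p_N\|_{L_1(\mu^{n+1})}\le\delta$. To see this, approximate $p$ by a step function on the products of some finite partition. Then cut the parts of that partition into pieces of measure $1/N$, pooling the remainders.

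For i), take $p(T,x)=1_{A(T)}(x)$. The detector $\{x:p_N(T,x)>1/2\}$ is permutation-invariant and differs from $A(T)$ in expected measure at most $2B^n\delta$. It agrees with a cell detector unless two data points share a cell, which has probability at most $Bn^2/N$. Now apply Theorem 2.2.

For ii), only "$\le$" needs proof. Given a randomized detector, let $p(T,x)$ be the probability that it accepts $x$. For either loss, its risk has the form

$$C_h+\int p(T,x)\,v_h(x)\prod_ih(x_i)\,d\mu^{n+1},\qquad|v_h|\le B,$$

where $C_h$ and $v_h$ do not depend on the detector. We may therefore average $p$ over the permutations of $T$.

Round $p_N$ to a $\{0,1\}$-valued function $\hat p$ with mean $p_N$, independently for each pair consisting of a multiset of $n$ cells and one further cell. For functions $v_0,\dots,v_n$ bounded by $1$, consider

$$I=\int(\hat p-p_N)\,v_0(x)\prod_iv_i(x_i)\,d\mu^{n+1}.$$

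This is multilinear in the cell averages of the $v_i$, so $|I|$ is maximized at one of $2^{(n+1)N}$ choices of signs. For each choice, $I$ is a sum of at most $N^{n+1}$ independent centered variables with range at most $n!\,N^{-n-1}$. By Hoeffding's inequality,

$$\Pr(\sup|I|>\delta)\le2^{(n+1)N+1}\exp\big(-2\delta^2N^{n+1}/n!^2\big),$$

which is less than $1$ for large $N$. Hence some $\hat p$ defines a permutation-invariant detector whose risk is within $2B^{n+1}\delta$ of the original risk for all $h\le B$. Apply i) to this detector. ∎

**Remark 2.4** Part i) fails for every $\rho>1$. Lowering $b$ by $1$ increases the second term of (1) by at most $1/(1+\rho)$ and decreases the third by at least $\rho\,\mu(F>0)/(1+\rho)$. Every solution therefore satisfies $\mu(F>0)\le1/\rho$.

## 3 One SVM for all linear threshold learners

In ordinary classification there is no reference distribution, and the labels of the points that are to act as gates are unknown. We show that a random part of the training set can form the machine, whatever its labels are. In this section $X=\{-1,1\}^d$, and $n$ is the total number of examples.

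**Definition 3.1** A *linear threshold learner of size $s$* consists of integer-valued functions $\psi_1,\dots,\psi_p$ on $X$ with $|\psi_l|\le2^s$, and a map $a$ from sequences $E$ of $r$ labeled examples to $\{-1,1\}^p$. Both $\psi$ and $a$ are computed by circuits with at most $s$ gates, and $d,p,r\le s$. Its hypothesis is

$$A_E(x)=\sum_la_l(E)\psi_l(x).$$

The learner is *odd* if flipping all labels negates $a(E)$.

Integer weights are covered, up to a factor $2$, by listing each of $\psi_l,2\psi_l,4\psi_l,\dots$ twice. Oddness reflects a symmetry of the unweighted SVM, and we remove this assumption in Theorem 3.3.

**Theorem 3.2** *Let $A$ be an odd linear threshold learner of size $s$, let $0<\varepsilon<1/2$, and let $n\ge(Ks/\varepsilon)^{52}$. There is a random kernel, which depends only on $A,n,\varepsilon$ and can be drawn and evaluated in time polynomial in $n$, with the following property.*

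*Let $D$ consist of $n$ examples with distinct inputs, each label occurring at least $\varepsilon n$ times, and let $x$ be an input not in $D$. Let the weights $c_i\in[\varepsilon,1]$ depend only on the label. Then the kernel can be coupled with a uniformly random sequence $E$ of $r$ distinct examples from $D$ so that, with probability at least $1-\varepsilon$, either $A_E(x)=0$ or every solution of (2) satisfies*

$$\operatorname{sign}F(x)=\operatorname{sign}A_E(x).$$

No distributional assumption is made, and we have not tried to reduce the exponent.

**Proof:** Let $R$ be the smallest power of two with $R\ge Ks/(2\varepsilon)$, and let $\nu$ be the largest power of two with $\nu\le n$. Then $\nu\ge R^{52}$. Put

$$N=R^6,\quad G=R^8,\quad\theta_t=n^{-10-2t},\quad\kappa=n^{-3},\quad\kappa_0=\theta_G^4 .$$

*The kernel.* Each input $z\in X$ is assigned a role by an $(n+1)$-wise independent hash function. A random polynomial of degree at most $n$ over a sufficiently large field of characteristic two provides one. Write $\bar z=(1,z)$.

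| Role of $z$ | Probability | Value of $F(z)$ |
|---|---|---|
| anchor | $R^{51}/\nu$ | $b+u$ |
| $(t,e,\pm)$, $t\le G$, $e\le3$ | $R^{13}/\nu$ | $b+u\pm\theta_t(g_t-L_{t,e})$ |
| slot $j\le N$ | $R^{-4}/\nu$ | $b+\langle w_j,\bar z\rangle/(d+1)$ |
| bulk | the rest | $b+n\sum_lg_{o(l)}\psi_l(z)+\zeta_z$ |

The variable $u$ has stiffness $\kappa$, the coordinates of $w_j\in\mathbb R^{d+1}$ have stiffness $\kappa/(d+1)$, and all $g_t$ and $\zeta_z$ have stiffness $\kappa_0$. The variables $\zeta_z$ only add a diagonal term to the kernel.

To define the linear forms $L_{t,e}$, put $\tau=u/(8N)$. For each coordinate $w$ of each $w_j$ we start with the two gates

$$\operatorname{med}(w+2\tau,\tau,-\tau),\qquad\operatorname{med}(w-2\tau,\tau,-\tau).\tag{6}$$

For $\tau>0$ these take values $\pm\tau$ in the three cases $w\ge3\tau$, $w\le-3\tau$ and $|w|\le\tau$, and distinguish between them. The remaining gates form a circuit, written as in (4). It reads a slot as empty in the third case, and otherwise reads the signs of $w_j$ as $y\bar z$ for an example $(z,y)$. It then selects the first $r$ examples and computes $a$ on them, with output gates $o(l)$. This takes $O(Ns^2)\le G$ gates, and we pad to exactly $G$. All coefficients of the $L_{t,e}$ have modulus at most $1$.

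*A good event.* For each role, let $W_\pm$ be the total weight of its examples with label $\pm1$. Let $m_\pm$ be the expectation of $W_\pm$ for a gate role, so that $m_\pm\ge\varepsilon^2R^{13}\ge R^{11}$. Each of the following events fails with probability $O(1/R)$.

a) No slot contains two examples, and each label occupies at least $r$ slots. Indeed, the expected number of colliding pairs is at most $2R^{-2}$. Each label has at least $\varepsilon R^2\ge\max(2r,R)$ slot examples in expectation, and Chebyshev's inequality applies.

b) Every gate role has $|W_\pm-m_\pm|\le R^{11}/100$, and the gate roles contain at most $R^{22}$ examples in total. This follows from the inequalities of Chebyshev and Markov, since there are $6R^8$ such roles and their means and variances are at most $2R^{13}$.

c) For the anchor, $W_+$, $W_-$ and $|W_+-W_-|$ all exceed $R^{23}$. Indeed, the two label counts are independent binomials with variance at least $R^{50}$, so their point probabilities are $O(R^{-25})$. Each bad event confines one count, given the other, to at most $R^{24}$ values.

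d) The input $x$ has the bulk role.

For large $K$ all four events hold with probability at least $1-\varepsilon$. If there are no collisions and at least $r$ slots are occupied, let $E$ consist of the examples in the first $r$ occupied slots. Otherwise draw $E$ uniformly. By symmetry, $E$ is uniformly distributed.

Now assume a)–d), and fix a solution and its multipliers. We may assume $W_+>W_-$ for the anchor. Otherwise we flip all labels and negate all variables, which is permitted because $A$ is odd. Comparison with $F=0$ gives

$$|\kappa_vv|\le\sqrt{2n\kappa_v}\quad\text{for all }v.\tag{7}$$

*Step 1: the bulk is negligible.* Put $\omega=\sqrt{2n\kappa_0}$. Since the inputs are distinct, the $\zeta_{x_i}$-equation and (7) give $\alpha_i\le\omega$ for every bulk example. Moreover, $\theta_G\le n^{-10}2^{-s}$ implies

$$\omega(1+n^2s2^s)\le\theta_G.\tag{8}$$

*Step 2: $b+u=1$.* By the $u$-equation, (7) and b), the sum of $\alpha_iy_i$ over the anchor has modulus at most $1+2R^{22}<R^{23}$. If $b+u<1$, this sum is at least $W_+-W_-$. If $b+u>1$, it equals $-W_-$. Both contradict c).

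*Step 3: the slots store their examples.* Put $\beta_j=\alpha_iy_i/\kappa$ if slot $j$ contains example $i$, and $\beta_j=0$ if it is empty. The gate roles contribute at most $n\theta_1$ to the equation of each coordinate of $w_j$. Hence

$$\|w_j-\beta_j\bar x_i\|_\infty\le(d+1)n\theta_1/\kappa\le n^{-7},\tag{9}$$

where the term $\beta_j\bar x_i$ is omitted for an empty slot. With (7), this gives $\alpha_i\le2R/n<c_i$ for every slot example. Thus $y_iF(x_i)\ge1$, with equality unless $\alpha_i=0$. Using (9) again, we obtain

$$|y_i\beta_j-(1-y_ib)_+|\le n^{-7}.\tag{10}$$

Subtracting the $u$-equation from the $b$-equation yields $|u+\sum_j\beta_j|\le n(\theta_1+\omega)/\kappa\le n^{-7}$. Let $r_\pm\ge1$ be the numbers of slots with label $\pm1$. By Step 2 and (10),

$$\big|1-b+r_+(1-b)_+-r_-(1+b)_+\big|\le n^{-6}.$$

The function inside the modulus has slope at most $-1$ in $b$ and vanishes at $b_0=(1+r_+-r_-)/(1+r_++r_-)$. Therefore $|b-b_0|\le n^{-6}$. Since $1-|b_0|\ge2/(N+1)$, we find $1-|b|\ge3/(2N)$, and hence

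$$\frac1{8N^2}\le\tau\le\frac1{4N}.$$

By (9) and (10), the coordinates of an occupied slot have the signs of $y_i\bar x_i$ and moduli in $[1/N,3]\subset[3\tau,3]$. The coordinates of an empty slot have modulus at most $n^{-7}\le\tau$.

*Step 4: the gates compute medians.* We show by induction on $t$ that $g_t=\operatorname{med}(L_{t,1},L_{t,2},L_{t,3})$. By Step 3 and the induction hypothesis, $|L_{t,e}|\le4$.

Let $P_{e,\pm}$ be the sum of $\alpha_iy_i$ over the role $(t,e,\pm)$. Put $P_e=P_{e,+}-P_{e,-}$ and $\Delta_e=g_t-L_{t,e}$. The $g_t$-equation, (7) and (8) give

$$|P_1+P_2+P_3|\le(n\theta_{t+1}+\theta_G)/\theta_t\le2.\tag{11}$$

On a role where $F$ is constant, the sum of $\alpha_iy_i$ equals $-W_-$ if $F>1$. It is at least $W_+-W_-$ if $F<1$, and it lies in $[-W_-,W_+-W_-]$ if $F>-1$. Here $F=1\pm\theta_t\Delta_e$, so b) implies

$$P_e\le-0.97m_+\ \text{ if }\Delta_e>0,\qquad P_e\ge0.97m_+\ \text{ if }\Delta_e<0,\qquad|P_e|\le1.03m_+\ \text{ if }\theta_t|\Delta_e|<2 .$$

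If $|g_t|>4$, all three $\Delta_e$ have the same strict sign, which contradicts (11). Hence $|\Delta_e|\le8$, and the last bound applies. If $g_t$ is not the median, two of the $\Delta_e$ have the same strict sign. Then $|P_1+P_2+P_3|\ge(1.94-1.03)m_+>2$, again a contradiction.

*Step 5: the output.* By (4), (6) and Steps 3 and 4, we have $g_{o(l)}=\tau a_l(E)$. Since $x$ is not a training input, $\zeta_x=0$. Therefore

$$F(x)=b+n\tau A_E(x).$$

The assertion follows because $A_E(x)$ is an integer and $n\tau>1>|b|$. ∎

The kernel can be made independent of the learner. By a *polynomial-time linear threshold learner* we mean a pair of programs that run in time polynomial in $d$ and $r$ and may share random bits. The first computes an integer feature vector from $x$ and $r$. The second computes an integer weight vector from $r$ examples. The hypothesis $A_E(x)$ is their inner product. We write $\mathcal R_P$ for the classification risk.

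**Theorem 3.3** *There are random kernels $k_{d,n}$, which depend only on $d$ and $n$ and can be drawn and evaluated in time polynomial in $d$ and $n$, with the following property. For every polynomial-time linear threshold learner $A$ there is a polynomial $q$ such that the following holds for all $d,r,\varepsilon$ and $n\ge q(d,r,1/\varepsilon)$. If $P$ gives each label probability at least $\varepsilon$ and each input probability at most $n^{-3}$, then the SVM with kernel $k_{d,n}$ and unit weights, trained on $n$ examples from $P$, satisfies*

$$\mathbb E\,\mathcal R_P(F)\le\mathbb E_{E\sim P^r}\,\mathcal R_P(A_E)+\varepsilon .$$

**Proof:** Let $\ell=\lfloor n^c\rfloor$ for a small absolute constant $c>0$. We may assume that $n$ is large and $d\le\ell$. Enumerate all pairs of programs, stop each program after $\ell$ steps, and read missing outputs as zero. Their random bits are drawn together with the kernel.

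We define a learner $U$ on $2\ell$ examples. For each of the first $\ell$ pairs, each $r\le\ell$, and $\sigma=y_1,-y_1$, it runs the pair on the first $r$ examples with labels multiplied by $\sigma$. If the resulting hypothesis is $A'$, it forms the candidate $\sigma(2A'-1)$. It returns the first candidate with the fewest errors on the last $\ell$ examples.

Flipping all labels negates each candidate and preserves its errors, so $U$ is odd. Its hypothesis never vanishes and is linear in the union of all the features and a constant. Its size is $\ell^{O(1)}$. For small $c$, Theorem 3.2 therefore applies to $U$ with accuracy $1/\ell$, and we let $k_{d,n}$ be the resulting kernel.

If $\ell$ exceeds the index and running time of $A$, as well as $r$, one candidate classifies exactly as $A$ does. By Hoeffding's inequality, the expected risk of $U$ then exceeds that of $A$ by at most $O(\sqrt{\log\ell/\ell})$.

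If moreover $\ell\ge2/\varepsilon$, a random training set and test input satisfy the assumptions of Theorem 3.2 except with probability $O(\ell^2/n)$. A uniformly chosen subsample is an i.i.d. sample, independent of the test example. The risk of the SVM thus exceeds that of $A$ by at most $O(\sqrt{\log\ell/\ell})$ in expectation, and this is at most $\varepsilon$ for a suitable $q$. ∎

**Remark 3.4** The condition on the inputs can be enforced by appending $\lceil3\log_2n\rceil$ random bits to each of them. As an example, consider halfspaces whose labels are flipped with input-dependent probability at most a fixed $\eta<1/2$. A halfspace with risk $\eta+\varepsilon$ can be found in polynomial time under any marginal distribution [11], whereas minimizing a convex margin loss over linear predictors can fail to find one [10]. By Theorem 3.3 a single hinge loss minimization with a data-independent kernel reaches this risk, provided that neither label is rare.

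## 4 Sampling is weaker than integration

The number of artificial points in Theorem 2.2 grows with the size of the detector. We finally show that it cannot be bounded by a polynomial in $n$ alone.

**Theorem 4.1** *Let $\mu$ be the uniform distribution on $[0,1]$, $0<\rho\le1$, and let $M\ge200$ be an integer. There is a family of $M$ densities bounded by $2$ with the following properties.*

*i) For $\lambda>0$, $0<\varepsilon<1$ and $n\ge\varepsilon^{-1}\log(M/\varepsilon)$, some kernel gives the exact SVM $\mathbb E\,\mathcal S_h\le3\varepsilon$ for all members.*

*ii) If $4n+m+1\le M/200$, then for every measurable kernel chosen independently of the data and every $\lambda>0$, the sampled SVM has $\mathbb E\,\mathcal S_h>1/10$ for some member.*

**Proof:** Divide $[0,1]$ into equal intervals $I_{j,\sigma}$, where $j\le M$ and $\sigma=\pm1$. For $Y\in\{-1,1\}^{M\times M}$ let $L_i=\bigcup_jI_{j,Y_{ij}}$ and $h_i=2\cdot1_{L_i}$. Then $\{h_i>\rho\}=L_i$.

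For i), consider the detector that returns the first $L_j$ containing $T$. Under $h_i$, a set $L_j$ with $\mu(L_i\triangle L_j)>\varepsilon$ contains $T$ with probability at most $e^{-\varepsilon n}$. The detector therefore has risk at most $2\varepsilon$, and Theorem 2.3 applies.

For ii), we use Warren's bound in the form of [19]: $J$ real polynomials of degree at most $2$ in $V\le J$ variables have at most $(16eJ/V)^V$ sign patterns in $\{-,0,+\}^J$. Let $\Delta=\lfloor M/200\rfloor$. The real $M\times M$ matrices of rank at most $\Delta$ then have at most $(8eM/\Delta)^{2M\Delta}\le e^{0.09M^2}$ sign patterns. A uniformly random $Y$ agrees with a given $\pm1$ matrix in at least three quarters of its entries with probability at most $e^{-M^2/8}$. We can thus fix a $Y$ that has no such agreement with $\pm\operatorname{sign}Z$ for any matrix $Z$ of rank at most $\Delta$.

If measurable functions $F_1,\dots,F_M$ span a space of dimension at most $\Delta$, it follows that

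$$\frac1M\sum_i\mu(\{F_i>0\}\triangle L_i)>\frac14.\tag{12}$$

Indeed, choose $\sigma$ and then points $t_j\in I_{j,\sigma}$ uniformly at random. The left side is the expected fraction of entries in which $Y$ differs from $(\sigma\operatorname{sign}F_i(t_j))_{i,j}$, and the matrix $(F_i(t_j))_{i,j}$ has rank at most $\Delta$.

Now draw one infinite sequence from $\mu$, and let $T_i$ consist of its first $n$ points in $L_i$. This is a sample from $h_i$. Use the same kernel and the same $m$ artificial points for all $i$. By Hoeffding's inequality, $T_i$ lies among the first $4n$ points except with probability at most $e^{-(n+1)^2/(2n)}\le e^{-2}$.

When it does, the representer theorem places the solution in the span of the constant function and $4n+m$ kernel sections, and this span does not depend on $i$. Otherwise replace the solution by $0$. Taking expectations in (12), we see that the average risk of the sampled SVM exceeds $1/4-e^{-2}>1/10$. ∎
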